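# Dual Ascent Prices and Cost Sharing for the Multilevel Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ascent of Bumb and Kern for metric multilevel facility location assigns prices to the demand points that add up to at least 1/6 of the optimum. We show that the exact worst-case fraction, over all numbers of levels, is 1/5. We then ask how much can be recovered by prices that never add up to more than the optimum and never rise when demand points are added. The fraction 1/3, which is best possible already for one level, can be attained for any number of levels. We give a polynomial time formula that recovers 1/3.402, improving on 1/6, and a variant that recovers 1/3.63 with soft capacities. Unless P = NP, no polynomial time scheme recovers 1/3.05 when the number of levels is a large enough constant.

## 1 Introduction

When several customers are supplied through a common network, one has to decide both what to build and what to charge each of them. In this paper we study the second question for the metric multilevel facility location problem. Here every demand point must be joined to a depot by a path through open facilities of types $1,\dots,k$, and we pay for opening facilities and for the lengths of the paths.

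Aardal, Chudak & Shmoys [ACS99] approximate the optimum within a factor 3. The dual ascent of Bumb & Kern [BK01], which extends that of Jain & Vazirani [JV01], has the weaker guarantee 6, but it produces a natural price for each demand point. Prices are especially useful if they are *cross-monotonic*, i.e., if no price rises when more customers are served, since they then yield group strategyproof mechanisms (Moulin & Shenker [MS01]). For one level, Pál & Tardos [PT03] found cross-monotonic prices whose sum is within a factor 3 of the optimum. Immorlica, Mahdian & Mirrokni [IMM08] showed that this is best possible. For $k$ levels the best factor we know of is 6, due to Xu & Du [XD06].

We ask whether the extra levels really make pricing harder, or whether the loss lies in the ascent and its analysis. The answer has four parts.

- Cross-monotonic prices with factor 3 exist for every $k$. This is an easy consequence of [PT03] (Section 2).
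- The worst-case factor of the dual ascent, over all $k$, is exactly 5 (Section 3).
- A different ascent leads to cross-monotonic prices with factor 3.402, computable in polynomial time even if $k$ is part of the input (Section 4). With soft capacities the factor is 3.63 (Section 6).
- For every $\beta<52/17=3.058\ldots$ there is a constant $k$ for which cross-monotonic prices with factor $\beta$ cannot be computed in polynomial time, unless P = NP (Section 5).

Thus factor 3 is compatible with polynomial time and with cross-monotonicity, but not with both at once unless P = NP. We do not determine the best polynomial time factor between 3.058 and 3.402.

## 2 The Metric Multilevel Facility Location Game

Let $D$ be the set of *demand points* and $F=V_1\cup\dots\cup V_k$ the set of *facilities*, where $V_l$ is *level* $l$. The facilities in $V_k$ are *depots* and the others are *stations*. We are given opening costs $f_i\ge0$ and a metric $c$ on $D\cup F$, in which distinct points may have distance 0. Let $P=V_1\times\dots\times V_k$. For $p\in P$, we write $c(jp)$ for the length of the path that starts at $j\in D$ and follows $p$, and $f(p)=\sum_{i\in p}f_i$. Note that

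$$c(jp)\le c_{jh}+c(hp)\qquad (j,h\in D,\ p\in P). \tag{2.1}$$

The cost of serving $S\subseteq D$ is

$$OPT(S)=\min\Big\{\sum_{j\in S}c(jp_j)+f\Big(\bigcup_{j\in S}p_j\Big)\ :\ p_j\in P\Big\}.$$

A *scheme* assigns a *share* $\xi_j(S)\ge0$ to each $j\in S\subseteq D$. We put $\xi(S)=\sum_{j\in S}\xi_j(S)$. The scheme is *cross-monotonic* if $\xi_j(S)\ge\xi_j(S')$ for $j\in S\subseteq S'$. It has *factor* $\beta$ if

$$\xi(S)\le OPT(S)\le\beta\,\xi(S)\qquad\text{for all }S\subseteq D .$$

It runs in *polynomial time* if a deterministic polynomial time algorithm computes the shares from the instance and $S$.

Consider an optimal solution for $S$. Give each open station one successor, on a shortest open continuation to a depot, and route all demand along successors. This costs no more, and paths to different depots are now disjoint. Hence $S$ splits into *clusters* $A$, one for each depot in use, which use disjoint facility sets $X_A$. If $d_j$ is the length of the path of $j$, then

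$$OPT(S)=\sum_A\Big(f(X_A)+\sum_{j\in A}d_j\Big),\qquad c_{jh}\le d_j+d_h\quad(j,h\in A). \tag{2.2}$$

Now regard each $X\subseteq F$ that meets every level and has exactly one depot as a single facility. Its opening cost is $f(X)$, and its distance from $j$ is $d(j,X)=\min_{p\subseteq X}c(jp)$. By (2.1),

$$d(j,X)\le c_{jh}+d(h,X)\le d(j,X')+d(h,X')+d(h,X).$$

So this is a metric one-level instance, and by (2.2) it has the same function $OPT$. Every metric one-level instance has a cross-monotonic scheme with factor 3 [PT03]. We obtain

**Theorem 1.** *Every metric multilevel instance has a cross-monotonic scheme with factor 3.*

*Remark 1.* The one-level instance has exponential size. The constant 3 is best possible for every $k$: take the instances of [IMM08] and place free stations at each depot.

## 3 The Prices of the Dual Ascent

In the ascent of [BK01], each $j\in S$ moves at unit speed along all paths at once. At a facility that is not fully paid, it waits and pays at unit rate. Let $T_i$ be the time at which $i$ becomes fully paid ($\infty$ if this never happens). Then $j$ reaches $i\in V_1$ at time $R_{ji}=c_{ji}$, and it reaches $i\in V_l$, $l\ge2$, at time

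$$R_{ji}=\min_{i'\in V_{l-1}}\big(\max\{R_{ji'},T_{i'}\}+c_{i'i}\big).$$

Its price is the time at which it gets connected,

$$v_j=\min_{i\in V_k}\max\{R_{ji},T_i\}.$$

In the *original* ascent, $j$ pays to $i$ from time $R_{ji}$ until $\min\{T_i,v_j\}$. In the *ghost* variant, in the manner of [PT03] and [XD06], it pays until $T_i$. Let $t_{ij}$ be the amount paid. In both cases

$$v_j\le c(jp)+\sum_{i\in p}t_{ij}\quad(p\in P),\qquad \sum_jt_{ij}\le f_i\quad(i\in F),$$

so $\sum_j v_j\le OPT(S)$. The ghost variant is cross-monotonic: by induction on the level, no $R_{ji}$ or $T_i$ increases when $S$ grows. The rest of this section applies to both variants.

Let $r_i=\min_jR_{ji}$ and $\theta_i=\max\{r_i,T_i\}$. Above level 1 we have $r_i=\min_{i'}(\theta_{i'}+c_{i'i})$. For a depot $i$ with $\theta_i<\infty$, trace these minima back, as in [BK01]. This gives a path $p_i=(i_1,\dots,i_k)$ and a demand point $j_i$ at distance $r_{i_1}$ from $i_1$. Put

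$$b_{ij}=\sum_{i'\in p_i}t_{i'j},\qquad N_i=\{j_i\}\cup\{j: b_{ij}>0\},$$

so that $f(p_i)=\sum_{j\in N_i}b_{ij}$.

**Lemma 1.** *For all $j\in N_i$,*

*(i) $c_{ji}\le\theta_i-b_{ij}$,*

*(ii) $c(jp_i)\le3(\theta_i-b_{ij})$.*

*Proof.* The interval $[0,\theta_i]$ consists of travel intervals of total length $c(j_ip_i)$ and the waiting intervals $[r_{i_l},\theta_{i_l}]$. All payments to $i_l$ are made in its waiting interval. Hence $c(j_ip_i)\le\theta_i-b_{ij}$ for every $j$, which gives (i) for $j=j_i$.

For any other $j\in N_i$, let $i_l$ be the first facility of $p_i$ to which $j$ pays. The payments of $j$ to $p_i$ and the travel from $i_l$ to $i$ occupy disjoint parts of $[R_{ji_l},\theta_i]$. Since $c_{ji_l}\le R_{ji_l}$, claim (i) follows. Finally, $c(jp_i)\le c_{ji}+2c(j_ip_i)$ gives (ii). □

Let $a_j$ be the least value of $c(jp)$ over the paths opened so far, initially $\infty$. We replace the selection rule of [BK01] by the following one.

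> FOR the depots $i$ with $\theta_i<\infty$, in order of nondecreasing $\theta_i$, DO
>
> IF $a_j>3\theta_i$ for all $j\in N_i$, open $p_i$.

Once $i$ has been processed, some $h\in N_i$ has $a_h\le3\theta_i$, whether or not $p_i$ was opened. If $j$ got connected at $i$, then $\theta_i\le v_j$ and $c_{ji}\le v_j$. So from that moment on

$$a_j\le c_{ji}+c_{ih}+a_h\le5v_j. \tag{3.1}$$

By Lemma 1 (ii), each $j$ lies in $N_i$ for at most one opened path $p_i$. For such a path, the final value of $a_j$ satisfies $a_j+b_{ij}\le3\theta_i$. We claim that $3\theta_i\le5v_j$. This is clear if $v_j\ge\theta_i$. Otherwise the depot of $j$ was processed before $i$, and (3.1) gives $3\theta_i<a_j\le5v_j$ just before $p_i$ was opened. Hence the solution costs at most $5\sum_jv_j$.

To see that 5 is tight, fix $n\ge4$ and let $k-1=5n^4$. Take $n^2$ *sites*, and $n^2$ *common* demand points, each joined to every site. Join each site also to $n$ *private* demand points and to one further demand point, its *pioneer*. All edges have length 1, and $c$ is the shortest path metric. At each pioneer there is a free station of every level below $k$. At each site there is a station of cost $1/n$ of every level below $k$, and a depot of cost $5n$.

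By symmetry, all depots become fully paid at the same time $T$, and nobody is connected earlier. A pioneer reaches all facilities of its site at time 1, and pays for all stations there simultaneously. So if $T>1+1/n$, the common points reach the depots by time $1+1/n$. It follows that $T\le1+6/n<3$.

The pioneer alone cannot pay for its depot by time $T$. Any other demand point can reach that depot before time 3 only through the stations of the same site. These stations are therefore all paid by time $T$, and everybody is connected at time $T$. Thus

$$\sum_jv_j\le(n^3+2n^2)(1+6/n).$$

On the other hand, $OPT(D)\ge5n^3$. This is clear if a station of cost $1/n$ is open on every level below $k$. If not, every open path passes a pioneer, and a private point whose own depot is closed travels at least $\min\{2+3,\,4+1\}=5$. Each site then accounts for a cost of at least $5n$. Letting $n\to\infty$, we arrive at

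**Theorem 2.** *Both variants of the dual ascent satisfy $OPT(S)\le5\sum_{j\in S}v_j$. For neither variant does a smaller constant hold for all $k$.*

## 4 A Randomized Ascent

In the last example the common points pay for depots to which they have no short and affordable path. We avoid this by charging each demand point for whole paths that start at it. For $\lambda\ge0$ let

$$g_j(\lambda)=\min_{p\in P}\big(c(jp)+\lambda f(p)\big).$$

This function is continuous, nondecreasing and piecewise linear, and one shortest path computation evaluates it. Path costs of this form also occur in the path reduction of Ageev, Ye & Zhang [AYZ04]. Our shares are

$$\xi_j(S)=\frac13\ \min_{\emptyset\ne A\subseteq S}\ \frac1{|A|}\sum_{h\in A}\Big(c_{jh}+g_h\big(\kappa/|A|\big)\Big), \tag{4.1}$$

with $\kappa=3$ in this section.

They are cross-monotonic, since a larger $S$ offers more sets $A$. They are computable in polynomial time, since for each size $m$ the best $A$ consists of the $m$ points with the smallest values of $c_{jh}+g_h(\kappa/m)$. For a cluster $A$ as in (2.2), we may use $A$ itself in (4.1) and get

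$$3\sum_{j\in A}\xi_j(S)\le\frac1{|A|}\sum_{j,h\in A}\Big(d_j+2d_h+\frac{\kappa f(X_A)}{|A|}\Big)=3\sum_{j\in A}d_j+\kappa f(X_A). \tag{4.2}$$

Hence $\xi(S)\le OPT(S)$.

It remains to construct a solution that the shares nearly pay for. We treat $\lambda$ as time, so that the offer of $j$ rises along $g_j$, and we give each demand point one random moment at which it may open a path. The idea goes back to Meyerson's online algorithm [M01]. Exponential clocks are used for facility location in [ANS17], and opening rules that depend on a random arrival time in [HJ26].

Let $w>0$ be a parameter, and let $a_j$ be as in Section 3.

> DRAW independent exponential clocks $\tau_j$ of rate $w$, for $j\in S$.
>
> FOR $j\in S$, in order of increasing $\tau_j$, DO
>
> IF $g_j(\tau_j)<a_j$, open the lexicographically first path attaining $g_j(\tau_j)$.
>
> ASSIGN each $j$ to an opened path minimizing $c(jp)$.

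Write $a_j(\lambda)$ for the value of $a_j$ after all clocks $\tau_h\le\lambda$ have been processed, and $a_j$ for its final value. The *stopping time* $s_j$ is the least $\lambda$ with $g_j(\lambda)\ge a_j(\lambda)$. This inequality holds at $\lambda=\tau_j$, and once it holds it keeps holding. Let $\pi_j=g_j(s_j)$.

**Lemma 2.** *(i) For all $j,h\in S$, we have $a_j\le c_{jh}+a_h$ and $\pi_j\le c_{jh}+\pi_h$.*

*(ii) The expected opening cost is at most $w\sum_jE[\pi_j]$.*

*(iii) Suppose that*

$$1+e^{-1-w}/w\le\kappa(1+w). \tag{4.3}$$

*Let $A\subseteq S$ have $m\ge1$ elements, and let $h^*$ be the one with the smallest clock. Then*

$$E[a_{h^*}+w\pi_{h^*}]\le\frac{1+w}m\sum_{h\in A}g_h(\kappa/m).$$

*Proof.* The first inequality in (i) follows from (2.1), and so does $g_j\le c_{jh}+g_h$. If $s_j\le s_h$, then $\pi_j\le g_j(s_h)\le c_{jh}+\pi_h$. Otherwise, for $s_h\le\lambda<s_j$,

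$$g_j(\lambda)<a_j(\lambda)\le c_{jh}+a_h(s_h)\le c_{jh}+\pi_h,$$

and we let $\lambda$ tend to $s_j$.

For (ii), fix all clocks except $\tau_j$. Let $\sigma\le\infty$ be the stopping time of $j$ in the run where its clock never rings. That run agrees with the real one before $\tau_j$. So almost surely $s_j=\min\{\tau_j,\sigma\}$, and $j$ opens a path exactly when $\tau_j<\sigma$. This path $p$ has $f(p)=g_j'(\tau_j)$. The expected expense of $j$ is therefore at most

$$\int_0^\sigma we^{-w\lambda}g_j'(\lambda)\,d\lambda=w\,E[g_j(s_j)-g_j(0)]\le w\,E[\pi_j].$$

For (iii), fix all clocks outside $A$. The point $h^*$ is uniform in $A$. Its clock $\tau$ is independent of $h^*$ and exponential of rate $\mu=wm$. Condition on $h^*=h$. Let $\sigma$ be the stopping time of $h$ in the run where no clock of $A$ rings, and put $G(\lambda)=g_h(\min\{\lambda,\sigma\})$. Almost surely

$$\pi_h=G(\tau),\qquad a_h\le G(\tau)-\tau G'(\tau).$$

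Indeed, if $\tau<\sigma$, the last expression is the length of the path that $h$ opens. If $\tau>\sigma$, it equals $\pi_h$. Integration by parts now gives

$$E[a_h+w\pi_h]\le E[(1+w)G(\tau)-\tau G'(\tau)]=\int_0^\infty e^{-u}(2+w-u)\,G(u/\mu)\,du. \tag{4.4}$$

Let $p$ attain $g_h(\kappa/m)$, and put $d=c(hp)$ and $\gamma=G((2+w)/\mu)$. The function $G$ is nondecreasing and at most $d+\lambda f(p)$. Therefore

$$\widehat G(\lambda)=\min\{d+\lambda f(p),\,\gamma\}$$

is at least $G$ where the weight $2+w-u$ is positive, and at most $G$ where it is negative. So replacing $G$ by $\widehat G$ does not decrease the integral in (4.4).

If $\gamma\le d$, the new integral is at most $(1+w)d$. Otherwise $\widehat G(u/\mu)=d+\frac{f(p)}\mu\min\{u,u_0\}$ for some $u_0>0$, and the new integral equals

$$(1+w)d+\frac{f(p)}\mu\big(w+(u_0-w)e^{-u_0}\big).$$

This is largest at $u_0=1+w$. In both cases, by (4.3), the integral is at most

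$$(1+w)d+\frac{f(p)}m\Big(1+\frac{e^{-1-w}}w\Big)\le(1+w)\,g_h(\kappa/m).$$

Averaging over $h$ proves (iii). □

Given $j$, let $A$ attain the minimum in (4.1). Parts (i) and (iii) of the lemma yield

$$E[a_j+w\pi_j]\le E[(1+w)c_{jh^*}+a_{h^*}+w\pi_{h^*}]\le3(1+w)\,\xi_j(S).$$

By part (ii), whenever (4.3) holds,

$$E[\text{cost}]\le3(1+w)\,\xi(S). \tag{4.5}$$

For $\kappa=3$ we may take $w=0.134$, because $e^{-1.134}<0.3218<0.134\cdot2.402$. This establishes

**Theorem 3.** *For metric instances with any number of levels, the shares (4.1) with $\kappa=3$ form a polynomial time cross-monotonic scheme with factor 3.402. The randomized ascent serves $S$ at expected cost at most $3.402\,\xi(S)$.*

*Remark 2.* By Markov's inequality, a run costs at most $3.41\,\xi(S)$ with probability more than $1/500$. A run depends only on the order of the clocks and on the position of each among at most $2|P|^2$ fixed thresholds. So polynomially many bits per clock reproduce it with probability $999/1000$. By repetition we find, in expected polynomial time, a solution that is certain to cost at most $3.41\,\xi(S)$.

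## 5 A Lower Bound for Polynomial Time Schemes

Our reduction combines the symmetry argument of [IMM08] with a tree of coverage instances, a device used by Halperin & Krauthgamer [HK03] and Krishnaswamy & Sviridenko [KS12]. If a small cover exists, certain subsets of $S$ are cheap to serve, and cross-monotonicity forces the shares in $S$ to be low. If none exists, $S$ costs more than three times this low amount.

We use the following extension of Feige's theorem [F98], due to Ezra, Feldman & Schlesinger [EFS24, Proposition 3.2]. Fix $0<\delta<1/e$. Given an integer $q$, a finite set $U$ and a family of subsets of $U$, each of size $|U|/q$, it is NP-hard to distinguish between

- YES: some $q$ of the sets cover $U$;
- NO: for all $x\le2$, any $xq$ of the sets cover at most a fraction $1-e^{-x}+\delta$ of $U$.

Fix an integer $L\ge1$ and put $\eta=1/(2L)$ and $\delta=\eta^2$. Let $\mathcal T$ be the tree whose nodes at depth $t\le L$ are the sequences $(Z_1,\dots,Z_t)$ of sets of the family, ordered by extension. Such a node has *weight* $q^{-t}$. It *covers* $\omega\in U^L$ if $\omega_1\in Z_1,\dots,\omega_t\in Z_t$. A set $X$ of non-root nodes *$z$-covers* $\omega$ if some branch of $\mathcal T$ contains $z$ nodes of $X$ that cover $\omega$.

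**Lemma 3.** *In the NO case, for every integer $z\ge1$, a set $X$ of weight $W$ $z$-covers at most a fraction $4W/z^2$ of $U^L$.*

*Proof.* Let $\psi(x)=2x/(2+x)$. This function is increasing and concave, and $1-e^{-x}\le\psi(x)\le x$. We first note that any $xq$ sets cover at most a fraction $(1+\eta)\psi(x)$ of $U$. For $x\le2\eta$, they cover at most $x=(1+x/2)\psi(x)$. For $2\eta<x\le2$, we have $\delta\le\eta\psi(x)$. For $x>2$, we have $\psi(x)>1$.

For a node $u$ of depth $t$, let $X_u$ be the part of $X$ strictly below $u$, and let $W(u)$ be $q^t$ times its weight. Let $Q_z(u)$ be the probability that $X_u$ $z$-covers a random $\omega$ covered by $u$, with $Q_0(u)=1$. We show by induction from the leaves that, for all $z\ge1$,

$$Q_z(u)\le(1+\eta)^{L-t}\,\psi\big(2W(u)/z^2\big). \tag{5.1}$$

At a leaf both sides are 0. For a child $y$ of $u$, let $\chi_y=1$ if $y\in X$, and $\chi_y=0$ otherwise. Then

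$$Q_{z-\chi_y}(y)\le(1+\eta)^{L-t-1}\,\frac{2(\chi_y+W(y))}{z^2}. \tag{5.2}$$

For $\chi_y=0$ this follows from (5.1) and $\psi(x)\le x$. For $\chi_y=z=1$ it is trivial. In the remaining case it follows from (5.1), since with $Y=W(y)$ the Cauchy–Schwarz inequality gives

$$\psi\Big(\frac{2Y}{(z-1)^2}\Big)=\frac{2Y}{Y+(z-1)^2}\le\frac{2(1+Y)}{z^2}.$$

Now fix $\omega_{t+2},\dots,\omega_L$. Call $y$ *good* if $X_y$ would $(z-\chi_y)$-cover $\omega$, provided that $y$ covers $\omega$. Then $X_u$ $z$-covers $\omega$ only if $\omega_{t+1}$ lies in the last set of a good child. With $xq$ good children, this has probability at most $(1+\eta)\psi(x)$.

Since $W(u)=\frac1q\sum_y(\chi_y+W(y))$, inequality (5.2) gives $E[x]\le(1+\eta)^{L-t-1}\cdot2W(u)/z^2$. Jensen's inequality, together with $\psi(\alpha x)\le\alpha\psi(x)$ for $\alpha\ge1$, yields (5.1). The lemma is the case of the root, as $(1+\eta)^L<2$. □

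We now build the instance. Let $\varepsilon$ be the reciprocal of an integer, and put

$$L=24/\varepsilon^3,\qquad k=L+1,\qquad M=858/\varepsilon,\qquad N=11(2M+78)/\varepsilon .$$

Write $[n]=\{1,\dots,n\}$. There is a *gadget* $(r,\gamma)$ for each *copy* $r\in[M]$ and each $\gamma\in[N]^{12}$. It consists of twelve *blocks* $(r,\gamma,s)$, one for each *slot* $s\in[12]$. A block has one demand point for each $\omega\in U^L$. We state opening costs, total shipping costs and shares in units of $|U|^L$, so that shipping a whole block over distance $d$ costs $d$.

The metric is the shortest path metric of the following graph.

- Each gadget has a *root*, which is a depot of cost 6. For each of the twelve blocks, a separate copy of $\mathcal T$ hangs from the root, with edges of length $3/(2L)$. A node of depth $t\ge1$ is a station of level $k-t$, and its cost is $\varepsilon/L$ times its weight.
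- Each demand point $\omega$ is joined, by edges of length $3/2$, to the leaves that cover it in the tree of its block.
- For each slot $s$ and all $\gamma^1,\dots,\gamma^M\in[N]^{12}$ that agree in coordinate $s$, there is a *hub*. It is joined by edges of length 2 to all points of the $M$ blocks $(r,\gamma^r,s)$. A hub carries a free station of every level below $k$ and a depot of cost 78. We call it open if its depot is open.

For fixed $\varepsilon$ the instance has polynomial size.

A random *test set* $S$ is obtained as follows. Choose $r^*\in[M]$, $s^*\in[12]$ and $\gamma\in[N]^{12}$ uniformly and independently. For $a\in[N]$, let $G_a$ be the gadget of copy $r^*$ whose vector is $\gamma$ with coordinate $s^*$ replaced by $a$. For all $s\ne s^*$ and $r\ne r^*$, choose independently a uniform block $B_{rs}=(r,\gamma',s)$ with $\gamma'_s=\gamma_s$. Then $S$ consists of the gadgets $G_1,\dots,G_N$ and the blocks $B_{rs}$. The number of possible test sets depends only on $\varepsilon$.

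**Lemma 4.** *(i) In the YES case, for every cross-monotonic scheme with $\xi\le OPT$, some test set has $\xi(S)\le N(25.5+3\varepsilon)$.*

*(ii) In the NO case, every test set has $OPT(S)\ge N(78-36\varepsilon)$.*

*Proof.* (i) The tree nodes formed from the $q$ covering sets have total weight $L$. Opening them in all twelve trees of a gadget, together with its root, serves that gadget at cost $6+12(3+\varepsilon)$. The $M$ blocks of a hub can be served at cost $2M+78$.

Choose a random test set and a uniform $a\in[N]$. Then $G_a$ is a uniform gadget, independent of $s^*$. So if only $G_a$ is served, the expected share of its block in slot $s^*$ is at most $3.5+\varepsilon$.

Next condition on $s^*$ and let $s\ne s^*$. The block of $G_a$ in slot $s$ and the blocks $B_{rs}$ are the blocks of a uniform hub of slot $s$, and this hub is independent of $r^*$. So if only these $M$ blocks are served, the block of $G_a$ has expected share at most $2+78/M$. The other $M-1$ blocks have total share at most $2M+78$.

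By cross-monotonicity all these bounds remain valid in $S$. Hence

$$E[\xi(S)]\le N\big(3.5+\varepsilon+11(2+78/M)\big)+11(2M+78)=N(25.5+3\varepsilon).$$

(ii) Define the *index* of a gadget $(r,\gamma')$, and of its root and blocks, to be $\gamma'_{s^*}$. The index of a hub is that of its block in copy $r^*$. Given a solution, charge to $a\in[N]$ the open depots of index $a$, the open stations in the trees of $G_a$, and the shipping cost of $G_a$. Nothing is charged twice, so it suffices to show that each $a$ is charged at least $78-36\varepsilon$. This is clear if a hub of index $a$ is open. Assume that none is.

A walk can change blocks only by passing a hub, which takes length at least 4, or a root, which takes length at least 6. Reaching a depot from the last demand point on the walk takes at least 2 more. Every hub joined to $G_a$ has index $a$. So all open depots, except possibly the root of $G_a$, are at distance at least 6 from the points of $G_a$.

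Consider a point $\omega$ of $G_a$ that is served by this root, and view its path as a walk in the graph. If the walk visits a hub, or meets a demand point after its start, it has length at least 6. Otherwise it enters a leaf $u_1$ covering $\omega$ and then stays in the trees of $G_a$.

Let $u_l$ be the ancestor of $u_1$ on level $l\le L$. If the station used on level $l$ is not $u_l$, the walk must rise above level $l$ before it visits that station. It then crosses between levels $l$ and $l+1$ at least three times. So if $u_l$ is the station used for exactly $z'$ values of $l$, the length is at least

$$\frac32+\frac3{2L}(3L-2z')=6-\frac{3z'}L .$$

Put $z=\varepsilon L$. We have shown that a point of $G_a$ pays at least $6-3\varepsilon$, unless it is $z$-covered by the open stations of its tree. Let these stations have weight $W$. By Lemma 3, the block and its tree together cost at least

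$$6-3\varepsilon-6\cdot\frac{4W}{z^2}+\frac{\varepsilon W}L=6-3\varepsilon .$$

If a root of index $a$ is open, the charge is thus at least $6+12(6-3\varepsilon)$, as required.

Finally, suppose that no depot of index $a$ is open. Consider a walk of length less than 12 from the block of $G_a$ in slot $s^*$ to a depot. If it changes blocks only at hubs, it stays in blocks of slot $s^*$ and index $a$. If it changes blocks at a root, it changes blocks only once, so it stays in $G_a$. In both cases it ends at a depot of index $a$. Hence this block pays at least 12, and the charge is at least $12+11\cdot6=78$. □

Given $\beta<78/25.5=52/17$, choose $\varepsilon$ with $\beta(25.5+3\varepsilon)<78-36\varepsilon$. Under a cross-monotonic scheme with factor $\beta$, some test set has $\xi(S)\le N(25.5+3\varepsilon)$ if and only if we are in the YES case. Evaluating the scheme on all test sets therefore decides an NP-hard problem. We have shown

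**Theorem 4.** *Unless P = NP, for every $\beta<52/17$ there is a constant $k$ such that the metric $k$-level problem has no polynomial time cross-monotonic scheme with factor $\beta$. This holds even if the scheme is not required to output a solution.*

## 6 A Capacitated Version

As in [BK01], suppose that facility $i$ has capacity $u_i$ and may be opened in several copies. If $n_i$ paths use it, it costs $f_i\lceil n_i/u_i\rceil$. In this section $OPT(S)$ refers to these costs.

Following [JV01] and [BK01], we turn the capacities into a charge per unit of demand. Call $\sum_{i\in p}f_i/u_i$ the *toll* of $p$, and let $\tilde c(jp)$ be $c(jp)$ plus the toll. Since $\lceil x\rceil\le1+x$, the capacitated cost of a solution is at most its uncapacitated cost under $\tilde c$.

Define $g_j$, $a_j$ and the randomized ascent with $\tilde c$, but keep the distances $c_{jh}$ in (4.1), and take $\kappa=2$. Lemma 2 uses the metric only through (2.1), which holds for $\tilde c$ with the same $c_{jh}$. Condition (4.3) holds for $w=0.21$, because $e^{-1.21}<0.2982=0.21\cdot1.42$. By (4.5), the expected capacitated cost is at most $3.63\,\xi(S)$.

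It remains to show that $\xi(S)\le OPT(S)$. Let an optimal capacitated solution have shipping cost $C^*$ and opening cost $F^*$. Its tolls add up to at most $F^*$, and one copy of each of its facilities also costs at most $F^*$ in total.

Reroute within these facilities as in Section 2, now minimizing three times the length plus the toll. We obtain clusters $A$ with disjoint facility sets $X_A$. The new path lengths $d_j$ and tolls $\rho_j$ satisfy $\sum_j(3d_j+\rho_j)\le3C^*+F^*$. The computation (4.2) becomes

$$3\,\xi(S)\le\sum_{j\in S}(3d_j+\rho_j)+2\sum_Af(X_A)\le3C^*+3F^* .$$

**Theorem 5.** *The metric multilevel facility location problem with soft capacities has a polynomial time cross-monotonic scheme with factor 3.63.*
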